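# Landauer's principle for partial operations across a limited link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maroney [Phys. Rev. E **79**, 031105 (2009)] showed that a logical operation can generate heat in excess of the Landauer bound when its input is correlated with data that it cannot reach. We determine how much communication removes this excess. We consider many independent copies of a classical operation, with a noiseless link, unrestricted local control, and correlations of strength $\lambda\to0$. For every finite operation with a non-zero excess, removing a fixed proper fraction of it takes $\Theta(1)$ bits per copy over a classical link, but only $\Theta(\lambda)$ qubits over a quantum link. For resetting a fair bit that has correlation $\lambda\le1/15$ with a distant fair bit, we find the trade-off up to absolute constants: leaving a fraction $\eta\le1/2$ of the excess takes $\Theta(\min\{1,\lambda\ln(1/\eta)\})$ qubits per bit. A quantum link therefore has an unbounded advantage in this purely classical task. The advantage is at most a constant factor if the whole excess must be removed.

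## I. Introduction

The generalised Landauer principle of Maroney [1] gives the least heat that a logical operation must generate, and a process that approaches this value. That process needs access to all the data. If the input $\alpha$ is correlated with a logical state $\gamma$ held elsewhere, an apparatus acting on $\alpha$ alone generates an excess heat $kT\,I(\alpha:\gamma|\beta)$, where $\beta$ is the output. Maroney called this a *partial operation*. The same excess was later studied as a cost of modular design [2, 3].

With no access, or with full access, classical and quantum apparatus have the same optimum. Here we treat the cases in between. The two sites process many copies of the data and exchange a limited number of bits or qubits.

Let $R_c(\eta)$ and $R_q(\eta)$ be the least numbers of classical and quantum exchanges per copy that reduce the excess to a fraction $\eta$ of its value. Let $\lambda$ measure the relative departure of $P(\alpha,\gamma)$ from a product distribution, so that the excess is of order $\lambda^2$. Entropy counting requires only about $\lambda^2$ exchanges per copy, whereas moving the data takes a number of order one. Under the assumptions of Section II we prove the following.

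> **Theorem 1 (any partial operation).** Fix a finite logical operation, the marginal distributions, and a pattern of correlation for which the excess is non-zero. Fix $0<\eta<1$. As $\lambda\to0$,
> $$R_q(\eta)=\Theta(\lambda),\qquad R_c(\eta)=\Theta(1).$$
>
> **Theorem 2 (Reset To Zero).** Let a fair bit, with correlation $0<\lambda\le1/15$ to a distant fair bit, be reset. For $0\le\eta\le1/2$,
> $$R_q(\eta)=\Theta\big(\min\{1,\ \lambda\ln(1/\eta)\}\big),\qquad \tfrac16\le R_c(\eta)\le2,$$
> where the implied constants are absolute.

We first define a link and the heat it saves. We then construct two processes, one for a generic operation and a more accurate one for resetting a bit. Next we show that no process does better, by turning any saving of heat into a statistical test. The approach to thermodynamic reversibility needs a finer argument, which is given separately. Earlier work is compared with ours in the Conclusions.

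## II. Partial operations and links

### A. Partial operations

Heat is measured in units of $kT$ and entropy in nats. Site A holds $\alpha$, which takes $M$ values, and must perform the operation $P(\beta|\alpha)$. Site B holds $\gamma$, which takes $K$ values and must be left unchanged.

For logical states of equal energy and entropy, the least heat is $H(\alpha)-H(\beta)$ without access to $\gamma$, and $H(\alpha,\gamma)-H(\beta,\gamma)$ with access [1]. The *excess* is the difference,
$$\Delta=I(\alpha:\gamma)-I(\beta:\gamma)=I(\alpha:\gamma|\beta).$$

### B. Physical representation of a link

We make four assumptions.

1. The sites hold $n$ independent copies of $(\alpha,\gamma)$, in registers of fixed finite dimension. Logical states are orthogonal basis states of equal energy.
2. Each site has its own finite-dimensional environment, which includes any workspace. It starts in a canonical state at temperature $T$, uncorrelated with everything else. The heat $Q$ is the mean increase in the energy of the two environments, and equals the mean work.
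3. A process is a finite sequence of arbitrary unitaries at either site and uses of the link. One use of a *quantum link* swaps a qubit at A with a qubit at B. A *classical link* does the same and then dephases both qubits in the standard basis. The sites may be quantum in either case.
4. As $n\to\infty$, the joint distribution of all inputs and outputs approaches the required one in total variation.

The *saving* $G_q(R)$, or $G_c(R)$ for a classical link, is the supremum of the limit points of
$$H(\alpha)-H(\beta)-Q/n$$
over sequences of processes that use the link at most $Rn+o(n)$ times. We define
$$R_q(\eta)=\inf\{R:G_q(R)\ge(1-\eta)\Delta\},$$
and $R_c(\eta)$ likewise.

The total entropy cannot decrease, so Landauer's bound for the joint system shows that both savings lie in $[0,\Delta]$. Both equal $\Delta$ at $R=2\lceil\log_2K\rceil$, since $\gamma$ can then be carried to A and back.

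### C. Weak correlations

We write
$$P_\lambda(\alpha,\gamma)=P(\alpha)P(\gamma)\,[1+\lambda g(\alpha,\gamma)].$$
The pattern $g$ satisfies $|g|\le1$ and has zero mean in each variable separately. Hence $P_z$ is a distribution, with the same marginals, for every $z\in[-1,1]$.

Let $\langle\cdot\rangle_0$ denote an average at $\lambda=0$, and put $g_0=\langle g\,|\,\beta,\gamma\rangle_0$. Expanding the two mutual informations gives
$$\Delta=\tfrac12v\lambda^2+O(\lambda^3),\qquad v=\langle(g-g_0)^2\rangle_0. \tag{1}$$
If $v=0$, then $g=g_0$ and $\Delta$ vanishes identically. The hypothesis of Theorem 1 is therefore $v>0$. In every case $\Delta\le I(\alpha:\gamma)\le\lambda^2$.

A qubit with Bloch vector of length $r$ has entropy $\ln2-J(r)$, where
$$J(r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},\qquad J'(r)=\operatorname{artanh}r. \tag{2}$$
In Theorem 2, $\alpha$ and $\gamma$ are fair signs, $g=\alpha\gamma$, and $\Delta=J(\lambda)\ge\lambda^2/2$.

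## III. Thermodynamics of linked operations

### A. Elementary processes

Our constructions use three processes.

1. **Replacement.** A subsystem in state $\omega$ can be replaced by any full-rank state $\omega'$, with heat arbitrarily close to $S(\omega)-S(\omega')$, using a finite bath [4]. Pure targets are approximated, and a blank qubit is a canonical qubit with a very large gap. Replacements conditioned on logical states perform any local logical operation at its Landauer cost: draw the output given the input, then reset the input given the output.

2. **Conditional reset** [5]. Let one site hold $n$ copies of a state of a qubit $D$ and a finite system $\bar D$. The copies of $D$ can be reset with heat $n[S(D\bar D)-S(\bar D)]+o(n)$. The joint state of the copies of $\bar D$ and any reference system changes by $o(1)$ in trace distance. This process consists of unitaries and replacements.

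3. **Weak interaction.** Let $A_i$ and $B_i$ be Hermitian operators of norm at most one, acting on the $i$th copy at A and at B. The unitary $\exp(-it\sum_iA_i\otimes B_i)$ can be applied to a given state, with error $o(1)$, by $C_0|t|n+o(n)$ uses of a quantum link. The constant $C_0$ is absolute, no bath is used, and the workspace is returned with error $o(1)$. This is proved in the Appendix.

We will use a bounded number of these processes and $O(n)$ workspace qubits. Each replacement is tuned to the state on which it actually acts. By continuity of entropy, the $o(1)$ errors then change the heat by $o(n)$. Restoring all workspace exactly to its initial state at the end also costs $o(n)$. We may therefore describe each construction as an exact process on one copy.

### B. Generic partial operation

The method is to encode a small bias in the direction of a Bloch vector, where a small rotation can remove it. Fix an integer $k$ and a number $0<s<1$, and let $\lambda\le1/2$.

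Site A first performs a logical operation from $\alpha$ to $(\beta,x_1,\dots,x_k)$, defined as follows. For each $\beta$, divide $[0,1)$ into intervals of lengths $P(\alpha|\beta)$. Draw $\beta$ given $\alpha$, draw a uniform point in the interval belonging to $\alpha$, and record its first $k$ binary digits as signs $x_j$. The signs are fair, and independent of each other and of $\beta$. The heat is
$$H(\alpha)-H(\beta)-k\ln2. \tag{3}$$

Put $g_j=\langle g\,|\,\beta,x_1,\dots,x_j,\gamma\rangle_0$. Then $g_j=g_{j-1}+x_j\delta_j$, where $|\delta_j|\le1$ and $\delta_j$ depends only on $\gamma$ and $y=(\beta,x_1,\dots,x_{j-1})$. For each $\beta$, fewer than $M$ of the $2^k$ digit strings leave $\alpha$ undetermined. Orthogonality of the increments gives
$$\sum_{j=1}^k\langle\delta_j^2\rangle_0=v-\langle(g-g_k)^2\rangle_0\ge v-M2^{-k}. \tag{4}$$
Under $P_\lambda$, the mean of $x_j$ given $(y,\gamma)$ is
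$$b=\frac{\lambda\delta_j}{1+\lambda g_{j-1}},\qquad |b|\le2\lambda.$$

The signs are now reset in the order $x_k,\dots,x_1$. Each takes four steps.

1. Controlled on $x_j$, rotate a blank qubit to the pure state with Bloch vector $(s,0,x_j\sqrt{1-s^2})$.

2. Reset $x_j$ conditionally on this qubit. The heat is $J(s)$. Given $(y,\gamma)$, the qubit has Bloch vector $(s,0,b\sqrt{1-s^2})$.

3. Rotate the qubit by $e^{-i\theta Y/2}$, where $\tan\theta=b\sqrt{1-s^2}/s$. Its Bloch vector becomes $(r,0,0)$, with $r^2=s^2+(1-s^2)b^2$. The rotation is the product over $\gamma'$ of the unitaries
$$\exp\big[-\tfrac i2\,\theta(y,\gamma')Y\otimes|\gamma'\rangle\langle\gamma'|\big].$$
These are $K$ weak interactions, each with $t=\lambda/s$.

4. Reset the qubit. The heat is $\ln2-J(\bar r)$, where $\bar r$ is the mean of $r$.

Compared with a cost of $\ln2$, these steps save
$$J(\bar r)-J(s)\ge s(\bar r-s)=\tfrac12(1-s^2)\lambda^2\langle\delta_j^2\rangle_0+O(\lambda^3).$$
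Summing over $j$, and using (3) and (4), we obtain
$$G_q\!\left(\frac{C_0kK\lambda}{s}\right)\ge\tfrac12(1-s^2)(v-M2^{-k})\lambda^2-O(\lambda^3). \tag{5}$$

### C. Reset To Zero

In (5) the loss falls only as a power of the rate. For a fair bit we can make it fall exponentially. We spread the bit along a chain, move its correlation with $\gamma$ to one end, and discard a qubit from the other end.

#### 1. The chain

Let $L=2\ell+1\ge3$ satisfy $(L+1)\lambda\le1/4$. Site A uses qubits $0,\dots,\ell$. The Pauli operator $Z_0$ has eigenvalue $\alpha$, and $Z_B$ at site B has eigenvalue $\gamma$. Define
$$f_1=Z_0,\qquad f_{2j}=X_0Z_1\cdots Z_{j-1}Y_j,\qquad f_{2j+1}=X_0Z_1\cdots Z_{j-1}X_j\qquad(1\le j\le\ell).$$
Put $\chi_0=Y_B$ and $\chi_j=X_Bf_j$ for $1\le j\le L$. The $\chi_j$ are anticommuting Hermitian unitaries. For $j,k\ge1$ they satisfy
$$i\chi_0\chi_j=Z_Bf_j,\qquad \chi_j\chi_k=f_jf_k.$$

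A real antisymmetric matrix $\Gamma$, indexed by $0,\dots,L$ and of norm at most one, defines the Gaussian state [6]
$$\omega(\Gamma)\propto\sum_{|\mathcal S|\ \mathrm{even}}i^{|\mathcal S|/2}\,\mathrm{Pf}(\Gamma_{\mathcal S})\prod_{j\in\mathcal S}\chi_j.$$
We need three of its properties. Here $e_0$ is the first coordinate vector.

- Its entropy falls short of the maximum by $\mathcal J(\Gamma)=\frac12\mathrm{Tr}\,J(i\Gamma)$.
- For $W\in SO(L+1)$, the change from $\Gamma$ to $W\Gamma W^T$ is produced by a unitary generated by the products $\chi_j\chi_k$. If $W$ fixes $e_0$, this unitary is local to A. If $W$ rotates a plane containing $e_0$ through an angle $\theta$, it is the weak interaction $\exp(\pm i\theta f\otimes Z_B/2)$, with $f$ a unit linear combination of the $f_j$.
- The operators $f_1,\dots,f_{L-1}$ generate the algebra of an $\ell$-qubit subsystem $\bar D$ of A. Let $D$ be the complementary qubit. Every non-empty product of distinct $f_j$ is traceless. So tracing out $D$ deletes the terms containing $\chi_L$, and tracing out B deletes those containing $\chi_0$. The reduced states are described by the corresponding principal submatrices of $\Gamma$.

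Choose $\Gamma$ tridiagonal, with $\Gamma_{01}=m>0$ and $\Gamma_{j,j+1}=1/4$ for $1\le j<L$. Here
$$m^2=\frac{\lambda\sin(L+1)\phi}{4\cos L\phi},\qquad \phi=\arcsin2\lambda.$$
Since $\phi\le\pi\lambda$, we have $(L+1)\phi\le\pi/4$ and $m^2\le2L\lambda^2\le1/32$. In particular $\|\Gamma\|\le1/2$.

Define a vector $u$ supported on the even indices, and a vector $u'$ supported on the odd indices, by
$$u_0=\frac{\sin(L+1)\phi}{4m},\qquad u_j=\sin(L+1-j)\phi\quad(j\ge2),\qquad u'_j=\cos(L+1-j)\phi.$$
The sum-to-product formulae and the choice of $m$ give $\Gamma u'=\lambda u$ and $\Gamma u=-\lambda u'$. Hence $\Gamma=W\Gamma_{\rm in}W^T$, where $W\in SO(L+1)$ takes $e_0$ to $u/\|u\|$. The matrix $\Gamma_{\rm in}$ has $2\times2$ blocks with upper entries $\lambda,\nu_1,\dots,\nu_\ell$, and represents the state
$$\tfrac14(1+\lambda Z_BZ_0)\prod_{j=1}^{\ell}\tfrac12(1+\nu_jZ_j).$$
This is the input pair together with $\ell$ independent biased qubits.

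The submatrix $\Gamma_{[0,L-1]}$ has the null vector
$$u''=\big(\tfrac1{4m},0,1,0,1,\dots,0,1\big).$$
Both $u$ and $u''$ make an angle with $e_0$ whose tangent is at most $4m\sqrt\ell\le4L\lambda$.

#### 2. The transformation

1. Site A prepares the $\ell$ biased qubits. If their total entropy is $S_0$, the heat is $-S_0$.
2. Apply $W$. It is a rotation fixing $e_0$, followed by the plane rotation from $e_0$ to $u/\|u\|$. The state is now $\omega(\Gamma)$.
3. Reset $D$ conditionally on $\bar D$.
4. Rotate $u''/\|u''\|$ to $e_0$. This acts only on $\bar D$ and B. Row $0$ of the matrix now vanishes, so $\bar D$ is independent of $\gamma$.
5. Reset $\bar D$.

All these steps commute with $Z_B$, so $\gamma$ is preserved.

#### 3. Thermodynamic costs

Evaluate all entropies in the state $\omega(\Gamma)$. Step 3 costs $S(D\bar D)-S(\bar D)$. Steps 2 and 4 are unitary for each value of $\gamma$. Therefore step 5 costs $S(\bar D|\gamma)$, and $S(D\bar D|\gamma)=H(\alpha|\gamma)+S_0$. The total heat per copy is
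$$H(\alpha|\gamma)+I(D:\gamma|\bar D).$$
The first term is the Landauer bound. The second is
$$I(D:\gamma|\bar D)=\mathcal J(\Gamma_{[0,L]})-\mathcal J(\Gamma_{[1,L]})-\mathcal J(\Gamma_{[0,L-1]})+\mathcal J(\Gamma_{[1,L-1]}).$$

Expand this by (2). Each $\mathrm{Tr}(i\Gamma)^{2k}$ is a sum over closed walks of length $2k$ on the chain. Only walks visiting both $0$ and $L$ survive the cancellation, and these have $k\ge L$. There are at most $2k\,4^k$ of them, because each is a cyclic shift of a walk starting at $0$. Each has weight at most $m^2\,4^{-(2k-2)}$. Thus
$$I(D:\gamma|\bar D)\le8m^2\sum_{k\ge L}\frac{4^{-k}}{2k-1}\le13\lambda^2\,4^{-L}.$$
The two weak interactions each have $|t|\le2L\lambda$, so
$$G_q(4C_0L\lambda)\ge(1-26\cdot4^{-L})\,\Delta. \tag{6}$$

### D. Optimum physical process

We now bound the saving of every process allowed by Section II B.

#### 1. From heat to a test

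Suppose that a saving greater than $G>0$ is achievable at a rate less than $R$. We will derive inequalities between $G$ and $R$. They are continuous, so they pass to the optimal saving by taking limits.

> **Lemma.** For arbitrarily large $N$ there is a test on $N$ pairs, using the same kind of link at most $RN$ times, in which each site accepts or rejects. The probability $F(z)$ that both accept, on inputs drawn from $P_z^{\otimes N}$, satisfies
> $$F(\lambda)=1-o(1),\qquad F(0)\le e^{-NG}. \tag{7}$$

*Proof.* Let $\sigma_A,\sigma_B$ be the initial marginal states of the sites, including their environments. Let $\omega_A,\omega_B$ be the final ones.

An initially canonical environment gains at least as much energy as entropy. The final registers have entropies at most $nH(\beta)+o(n)$ and $nH(\gamma)+o(n)$. By subadditivity,
$$n[H(\alpha)-H(\beta)]-Q\le S(\sigma_A)+S(\sigma_B)-S(\omega_A)-S(\omega_B)+o(n).$$
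We can therefore fix one process, using the link at most $Rn$ times, for which the entropy difference on the right exceeds $nG+4\varepsilon$ for some $\varepsilon>0$.

Run $l$ independent copies of it, so that $N=nl$. Each site accepts if it passes two checks.

1. Beforehand, it lies in the span of the eigenvectors of $\sigma^{\otimes l}$ with eigenvalue at most $e^{-l(S(\sigma)-\varepsilon)}$.
2. Afterwards, it lies in a typical subspace of $\omega^{\otimes l}$, of dimension at most $e^{l(S(\omega)+\varepsilon)}$.

The first check commutes with the initial state. Under $P_\lambda$, all checks pass with probability tending to one as $l\to\infty$.

Under $P_0$ the initial state is $\sigma_A^{\otimes l}\otimes\sigma_B^{\otimes l}$. The part that passes the first checks has operator norm at most $e^{-l(S(\sigma_A)+S(\sigma_B)-2\varepsilon)}$. Neither unitaries nor dephasing can increase this norm. Multiplying by the two final dimensions gives $F(0)\le e^{-NG}$. ∎

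#### 2. Classical link

We use a theorem of Hadar, Liu, Polyanskiy and Shayevitz [7]. Let two parties hold any number of independent pairs of fair signs, each with correlation $r$. Let them run a randomised interactive protocol with a transcript of $c$ bits. Then the relative entropy of the transcript distribution, with respect to its distribution at $r=0$, is at most $r^2c\ln2$.

With a classical link, each site can simulate its own quantum system. Our test is then such a protocol, with $c\le2RN+2$. By (7), the relative entropy is at least $(1-o(1))NG-\ln2$. For fair signs this gives
$$G_c(R)\le(2\ln2)\,\lambda^2R. \tag{8}$$

For general $g$, assume $2K\lambda\le1$. Take $K$ pairs of signs $(\mu_j,\mu'_j)$ with correlation $r$, one for each value $j$ of $\gamma$. Let the sites draw $\alpha$ and $\gamma$ with probabilities
$$P(\alpha)\Big[1+\frac1K\sum_j\mu_jg(\alpha,j)\Big],\qquad P(\gamma)\Big[1+\frac12\Big(\mu'_\gamma-\sum_jP(\gamma{=}j)\,\mu'_j\Big)\Big].$$
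The resulting pair has distribution $P_{r/2K}$. Taking $r=2K\lambda$ gives
$$G_c(R)\le6K^2\lambda^2R. \tag{9}$$

#### 3. Quantum link

Let $p(\boldsymbol\alpha,\boldsymbol\gamma)$ be the acceptance probability on given input strings. As in [8], we expand over the uses of the link. Each swap equals $\frac12(1\otimes1+X\otimes X+Y\otimes Y+Z\otimes Z)$ and occurs on both sides of the density matrix. Hence
$$p=\sum_ic_i\,a_i(\boldsymbol\alpha)\,b_i(\boldsymbol\gamma),\qquad|a_i|,|b_i|\le1,\qquad\sum_i|c_i|\le4^{RN}. \tag{10}$$

The function
$$F(z)=\Big\langle p\prod_{j=1}^N[1+zg(\alpha_j,\gamma_j)]\Big\rangle_0$$
is a polynomial. We bound it in two ways for complex $z$.

First, regard $1+zg$ as the kernel of an operator between the $L^2$ spaces of the marginals. It preserves constants, and maps functions of zero mean to functions of zero mean with norm at most $|z|$. For $|z|\le1$ its tensor powers are contractions, so (10) gives $|F(z)|\le4^{RN}$. Also $|F|\le1$ on $[-1,1]$. The maximum principle in each half-disc now gives
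$$\ln|F(z)|\le RN\ln4\cdot\frac2\pi\arctan\frac{2|\mathrm{Im}\,z|}{1-|z|^2}\le\frac{4\ln4}{\pi}RN|z|. \tag{11}$$

Second, the Cauchy–Schwarz inequality and $\langle g\rangle_0=0$ give
$$|F(z)|\le F(0)^{1/2}(1+|z|^2)^{N/2}.$$
On the circle of radius $r=\sqrt{G/2}<\lambda$, this is at most $e^{-NG/4}$.

Let $\mathcal M(x)=\max_{|z|=x}\ln|F(z)|$, and suppose $e\lambda<1$. Hadamard's three-circles theorem gives
$$\ln(e\lambda/r)\,\mathcal M(\lambda)\le\mathcal M(r)+\ln(\lambda/r)\,\mathcal M(e\lambda).$$
By (7), $\mathcal M(\lambda)\ge-o(1)$. Insert the two bounds, divide by $N$, and let $N\to\infty$. Since $8e\ln4/\pi<10$,
$$R\ge\frac{G}{10\,\lambda\,\ln(2\lambda^2/G)}. \tag{12}$$

## IV. Thermodynamic reversibility

The bound (12) stays of order $\lambda$ as $G$ approaches $\Delta$. We now show that the last part of the excess is harder to remove. For Reset To Zero, with $\lambda\le1/15$ and $R<1/120$, we prove
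$$\Delta-G_q(R)\ge\lambda^2\,e^{-10-151R/\lambda}. \tag{13}$$

This is immediate if $G_q(R)=0$. Otherwise take $G$, $R$ and the test from Section III D, and put $\Lambda=J(\lambda)-G>0$. The idea is that a nearly optimal test must cut off sharply below the typical correlation, which a short quantum protocol cannot do.

### A. Acceptance at fixed distance

Let $p(w)$ be the mean acceptance probability over strings at Hamming distance $w$, and put $t=1-2w/N$. Under $P_0$, distance $w$ has probability at least $e^{-NJ(t)}/(N+1)$. So (7) gives
$$p(w)\le(N+1)\,e^{N[\Lambda+J(t)-J(\lambda)]}. \tag{14}$$
It also gives a distance $w_0$, with $t_0=\lambda+o(1)$, at which $p(w_0)\ge1/2$.

Expand $a_i$ and $b_i$ in (10) in Walsh characters. Parseval's identity gives $\sum_{\mathcal S}|\hat a_i(\mathcal S)\hat b_i(\mathcal S)|\le1$. Averaging at fixed distance therefore yields
$$p(w)=\sum_{j=0}^N\hat p_j\,\mathcal K_j(t),\qquad\sum_j|\hat p_j|\le4^{RN},$$
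with real $\hat p_j$. The normalised Krawtchouk polynomials $\mathcal K_j$ are defined by
$$\sum_j\binom Nj\mathcal K_j(t)\,\zeta^j=(1-\zeta)^w(1+\zeta)^{N-w}=(1-\zeta^2)^{N/2}e^{Nt\operatorname{artanh}\zeta}.$$
For complex $t$, read this as an identity between the coefficients up to $\zeta^N$.

For $1\le j\le N/2$, apply Cauchy's estimate on $|\zeta|=x=j/N$. We have $\operatorname{artanh}x\le1.1x$, and
$$\binom Njx^j\ge\frac{(1-x)^{-(N-j)}}{N+1}\ge\frac{2^j}{N+1}.$$
Hence, for complex $|t|\le0.4$,
$$|\mathcal K_j(t)|\le(N+1)\,e^{j(1/4+1.1|t|-\ln2)}\le N+1.$$

At integer $w$ we have $\mathcal K_j=(-1)^w\mathcal K_{N-j}$. For $j>N/2$, replace $\mathcal K_j$ by $(-1)^{w_0}\mathcal K_{N-j}$. This produces a real polynomial $q(t)$ with
$$|q(t)|\le(N+1)\,4^{RN}\qquad(|t|\le0.4).$$
It equals $p(w)$ whenever $w\equiv w_0\pmod2$. We call these values of $t$ the *nodes*. Their spacing is $4/N$.

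### B. Between the nodes

For real $t$, interpolate $q$ at the $k$ nearest nodes on each side. Each Lagrange basis polynomial has modulus at most one at $t$: in units of the spacing, its numerator is at most $k!(k-1)!$, and its denominator is at least this. Hermite's remainder formula then gives
$$|q(t)|\le2k\max_{\text{these nodes}}|q|+4^{-k}\max_{|z-t|=12k/N}|q(z)|. \tag{15}$$

With $k=\lfloor N/60\rfloor$, this shows that $|q|\le5(N+1)$ on $[-0.2,0.2]$. The half-disc estimate in (11) therefore applies to $q(z/5)/[5(N+1)]$, and gives
$$|q(t)|\le5(N+1)\,e^{12RN|\mathrm{Im}\,t|}\qquad(|t|\le0.1). \tag{16}$$

Now take $t=\lambda+x$, with $-\lambda/2\le x<0$, and use (15) with $k=\lfloor N|x|/8\rfloor$. The nodes lie in $[0,\lambda-|x|/2]$, where $J\le J(\lambda)-\lambda|x|/4$. Their values are bounded by (14). By (16), the remainder is at most
$$20(N+1)\exp\big[-N|x|\big(\tfrac18\ln4-18R\big)\big].$$
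Our assumptions give $\frac18\ln4-18R>\lambda/4$. Therefore, uniformly in $x$,
$$|q(\lambda+x)|\le O(N^2)\,e^{N(\Lambda+\lambda x/4)}. \tag{17}$$

### C. The cost of a sharp cutoff

Consider the subharmonic function
$$U(z)=N^{-1}\ln|q(\lambda+z)|-\Lambda-o(1),$$
where the last term is a constant that absorbs the prefactors in (16) and (17). It satisfies $U\le12R|\mathrm{Im}\,z|$ on the disc $|z|\le\lambda/2$, and $U(x)\le\lambda x/4$ on the negative radius.

In the upper half-disc, compare it with the harmonic function
$$\Psi(z)=\frac{\lambda}{4\pi}\,\mathrm{Im}\Big[z\ln\frac{2z}{\lambda}\Big]+\frac12\,\mathrm{Re}\,z^2+\Big(12R+\frac\lambda2\Big)\mathrm{Im}\,z.$$
On the diameter, $\Psi(x)\ge\frac\lambda4\min(x,0)$. On the arc $z=\frac\lambda2e^{i\varphi}$,
$$\Psi-12R\,\mathrm{Im}\,z=\frac{\lambda^2}{8}\Big[\frac\varphi\pi\cos\varphi+\cos2\varphi+2\sin\varphi\Big]\ge0.$$
Thus $U\le\Psi$ in the upper half-disc. The reflected bound holds in the lower half-disc, since $q$ is real.

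The mean of $\Psi$ on the semicircle of radius $\epsilon$ is
$$\frac{2\epsilon}{\pi}\Big[12R+\frac\lambda2-\frac\lambda{4\pi}-\frac\lambda{4\pi}\ln\frac{\lambda}{2\epsilon}\Big].$$
For $\epsilon=\frac\lambda2e^{-2\pi-48\pi R/\lambda}$ this equals $-\lambda\epsilon/(2\pi^2)$. Since $t_0-\lambda\to0$, the Poisson inequality on this circle gives
$$U(t_0-\lambda)\le-\frac{\lambda\epsilon}{2\pi^2}+o(1).$$
But $q(t_0)\ge1/2$, so the left side is at least $-\Lambda-o(1)$. We conclude that
$$\Lambda\ge\frac{\lambda^2}{4\pi^2}\,e^{-2\pi-48\pi R/\lambda},$$
which implies (13).

## V. Link requirements

### A. Any partial operation

Choose $s$ and $k$ so that $(1-s^2)(v-M2^{-k})>(1-\eta)v$. Then (1) and (5) give $R_q(\eta)=O(\lambda)$.

Conversely, a saving of $(1-\eta)\Delta$ is at least a fixed multiple of $\lambda^2$ for small $\lambda$. So (12) gives $R_q(\eta)=\Omega(\lambda)$, and (9) gives $R_c(\eta)=\Omega(1)$. Carrying $\gamma$ gives $R_c(\eta)\le2\lceil\log_2K\rceil$. This proves Theorem 1. ∎

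### B. Reset To Zero

Carrying $\gamma$ removes the whole excess at rate $2$, over either link. For $\eta\le1/2$ the required saving is at least $\lambda^2/4$, so (8) gives $R_c(\eta)\ge1/(8\ln2)>1/6$.

For $\eta>0$, take the least odd $L\ge3$ with $26\cdot4^{-L}\le\eta$. Then $L=O(\ln(1/\eta))$. If $(L+1)\lambda\le1/4$, (6) gives $R_q(\eta)=O(\lambda\ln(1/\eta))$. Otherwise $\lambda\ln(1/\eta)$ exceeds an absolute constant, and rate $2$ suffices.

For the lower bound, (12) and (13) give
$$R_q(\eta)\ge\frac{\lambda}{40\ln8},\qquad R_q(\eta)\ge\min\Big\{\frac1{120},\ \frac{\lambda\,[\ln(1/\eta)-10]}{151}\Big\}.$$
Use the first when $\ln(1/\eta)\le20$, and the second otherwise, including at $\eta=0$. This proves Theorem 2. ∎

## VI. Conclusions

Work extraction by separated parties was introduced by Oppenheim and the Horodeckis [9] and developed by Devetak [10]. When classical communication is unlimited, classically correlated data leave no work deficit. Churilov [11] has recently compared local and global erasure when the controllers are given classical labels. The cost of acting with no access is treated in [1–3]. We know of no earlier determination of the quantum communication needed to remove that cost.

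The test in Section III D is the test against independence of Ahlswede and Csiszár [12]. Our classical bounds follow from [7] once heat has been related to that test.

A quadratic quantum advantage is familiar from the estimation of Hamming distances, where it follows from [13, 14] up to logarithms. Passing from a quantum protocol to a polynomial in the distance follows Razborov [15]. The logarithm in Section IV C has the same origin as the Paley–Wiener logarithmic integral. The chain in Section III C is a Majorana chain with an unpaired mode, as in [16].

What is added here is a way to remove a correlation almost reversibly with a short quantum exchange, together with matching lower bounds. For resetting a fair bit, in the range of Theorem 2, the result is:

> To leave a fraction $\eta$ of the excess heat, order $\min\{1,\lambda\ln(1/\eta)\}$ qubit exchanges per bit are necessary and sufficient. A classical link needs order one.

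For example, take two $d$-bit words with $\lambda=d^{-1/2}$, whose excess heat is about $kT/2$. Recovering 99% of it takes order $\sqrt d$ qubits per word, but order $d$ bits. Recovering all of it takes order $d$ in either case.

These are limits for many copies. We have not charged for the operation of the link, the duration of the process, or the complexity of the local unitaries. The constants in our upper and lower bounds are far apart. For a general operation we have determined the dependence on $\lambda$ only, and the dependence on $\eta$ remains open.

## Appendix: Weak interactions

Weak two-party gates are known to need little entanglement or communication [17, 18]. Reflections about a shared entangled state were used to remove logarithmic overheads in [19]. We prove the unitary form needed in Section III A from two results.

**Hamiltonian simulation** [20, 21]. Let $U$ be unitary, let $|\Omega\rangle$ be a state of an ancilla, and suppose $H=\langle\Omega|U|\Omega\rangle$ is Hermitian. There is a circuit $V$, with $O(1)$ further qubits, such that
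$$\|\langle\Omega,0|V|\Omega,0\rangle-e^{-i\tau H}\|\le\varepsilon.$$
It has $O(|\tau|+\ln(1/\varepsilon))$ gates. Each is a possibly controlled $U^{\pm1}$, a NOT controlled by $|\Omega\rangle\langle\Omega|$, or a gate on the further qubits.

**Simultaneous equality** [22]. Given $d$ pairs of strings, a public-coin protocol of $O(d)$ bits finds which pairs are equal. On every input it fails with probability at most $2^{-\Omega(\sqrt d)}$.

It suffices to treat $n=d^2$, with $d$ a power of two. Divide the copies into $d$ groups of $d$. For each group, create
$$|\Phi\rangle=d^{-1/2}\sum_i|i\rangle|i\rangle$$
using $\log_2d$ swaps. Add a blank flag qubit at each site, and let $|\Omega\rangle=|\Phi\rangle|00\rangle$.

Controlled on its index $i$, site A applies the unitary $A_i\otimes Z+\sqrt{1-A_i^2}\otimes X$ to copy $i$ and its flag. Site B does the same with $B_i$. The product $U$ of these local unitaries satisfies
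$$\langle\Omega|U|\Omega\rangle=\frac1d\sum_iA_i\otimes B_i.$$

Apply Hamiltonian simulation to all groups in parallel, with $\tau=td$ and $\varepsilon=d^{-4}$, keeping the further qubits at A. There are $O(|t|d+\ln d)$ layers. The total error in the purified state vector is at most $d\sqrt{2\varepsilon}=o(1)$. A controlled $U^{\pm1}$ needs $O(1)$ swaps.

It remains to implement the NOT gates controlled by $|\Omega\rangle\langle\Omega|$. The projector $|\Phi\rangle\langle\Phi|$ is the product of two commuting projectors: equality of the indices in the standard basis, and equality in the Hadamard basis. Compute both equality bits at A, bring B's flag to A, apply the NOT, and undo the preparations.

The equality bits of all $d$ groups are computed together. With its coins fixed, the equality protocol can be run coherently, its answers added to a register, and its transcript uncomputed. This takes $O(d)$ swaps. By averaging, the coins for each call can be chosen so that the inputs on which it fails have weight at most $2^{-\Omega(\sqrt d)}$ in the ideal state at that call. The resulting vector errors, summed over $O(d)$ calls, are $o(1)$.

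Finally, undo the preparation of each $|\Phi\rangle$. The total number of swaps is
$$O\big(d\,(|t|d+\ln d)\big)\le C_0|t|n+o(n).\qquad∎$$
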